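# Regularized Gradient Descent on Deep ReLU Networks: A Short Proof of the Non-parametric Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Suh, Ko and Huo state that a wide deep ReLU network, trained on noisy data by $\ell_2$-regularized gradient descent, estimates a target from the space of its neural tangent kernel (NTK) at the rate $n^{-d/(2d-1)}$. We give a short, self-contained proof. Treating the whole network as one matrix lets a single identity control both forward and backward propagation. Training is then a perturbed contraction, and the statistical rate follows from leave-one-out and a covering of the sphere. The required width is polynomial in depth and sample size and is smaller than in the original statement. The input distribution on the sphere is arbitrary. We also resolve a normalization issue. With the printed parameters, the theorem holds for targets of bounded norm in the printed kernel, whose scale depends on $n$. For a fixed nonzero target it fails, and we prove it after rescaling one step size.

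## 1 Introduction

A sufficiently wide network trained near its initialization behaves like a kernel method [Jacot et al., 2018]. T. Hu et al. [2021] used this to study non-parametric regression with regularized shallow ReLU networks. Suh et al. [2022], henceforth SKH, treated $L\ge2$ hidden layers. Their main result, Theorem 3.11, gives prediction risk $O_{\mathbb P}(n^{-d/(2d-1)})$ from $n$ samples on $\mathcal S^{d-1}$ when the width satisfies $m/\log^3m\gtrsim L^{20}n^{24}/\delta^2$, where $\delta\le1$.

Their argument imports perturbation estimates for deep networks [Allen-Zhu et al., 2019; Cao & Gu, 2019], NTK concentration [Arora et al., 2019], the equality of deep and shallow NTK spaces [Chen & Xu, 2021], and the shallow ridge rate [T. Hu et al., 2021]. It then analyzes the training loss, the fitted values and the weights in turn. This suggests a question.

*Can the rate be derived directly from elementary Gaussian estimates, while keeping the width polynomial in the depth?*

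We show that it can, using none of those imported results.

### 1.1 Contributions

- We bound the risk of NTK ridge regression using only a Lipschitz bound on the kernel near its diagonal (Theorem 3.3).
- We compare the trained network with that regressor at every iteration (Theorem 3.4). Four short lemmas supply everything needed about the network.
- We deduce the theorem of SKH under the weaker condition $m/\log^3m\gtrsim L^{19}n^{16}$, without uniform inputs or positivity of the NTK matrix (Theorem 3.5). The same result identifies and repairs the step size for fixed targets.

The separate results of SKH on unregularized training are not considered here.

### 1.2 Technical comparisons with Suh et al. [2022]

First, stability of the gradient needs no layer-by-layer propagation of errors. We collect all Jacobians between layers in one matrix $M$ and consider the first $s$ ReLU gates that flip. One linear identity shows that their pre-activations would be smaller than any $s$ pre-activations can be. The transposed identity controls backpropagation.

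Second, we follow only the weights. The penalty makes the linearized iteration a contraction. One recursion therefore keeps the weights near initialization and locates them, with no analysis of the training loss.

Third, all network estimates concern one or two fixed inputs. Li et al. [2024] pointed out a possible gap in SKH between pointwise and uniform approximation. We pass to the risk by integrating moment bounds over the test point, so uniform approximation is unnecessary.

Fourth, the statistical step uses no spherical harmonics, empirical processes or matrix concentration.

### 1.3 Additional related works

The closest later results concern early stopping. Li et al. [2024] treat gradient flow at fixed depth with mirrored initialization. Zhou et al. [2026] treat gradient descent and its stochastic version at polynomial width with symmetric initialization. Both establish approximation uniformly over the inputs. The route from the network through its linearization to a kernel estimator is standard, and we follow it too.

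Several of our ingredients are borrowed ideas, proved here in the form needed.

- Counting flipped gates and bounding Jacobians on sparse vectors come from Allen-Zhu et al. [2019].
- The sign symmetry in Lemma B.1 appears there and in Hanin & Nica [2020].
- The Gaussian conditioning in Lemma B.2 follows Arora et al. [2019] and Yang [2019].
- W. Hu et al. [2020] connected the penalty on distance from initialization with ridge regression. For models with Lipschitz Jacobian, comparisons uniform in time appear in Chizat et al. [2019] and Calvo-Ordoñez et al. [2025].
- The leave-one-out identity is classical [Golub et al., 1979], and our use of exchangeability follows Mourtada & Rosasco [2022]. Bounding spectra by finite-dimensional approximation is also classical; see Takhanov [2026] for a recent treatment.

Our contribution is the argument of Lemma B.4 and the reduction of the whole theorem to these few steps.

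**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Positive constants $c,C$ depend only on $d$ and may change between occurrences. The symbols $\lesssim,\gtrsim,\asymp$ hide factors independent of $n,m,L$. Subscripts $S,T$ restrict vectors and matrices to index sets.

## 2 Problem formulation

### 2.1 Non-parametric regression

We observe i.i.d. pairs $(x_i,y_i)\in\mathcal S^{d-1}\times\mathbb R$, $i\le n$, with $d\ge2$ and
$$y_i=f^\star(x_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid x_i]=0.$$
Write $X=(x_i)_{i\le n}$ and $y=(y_i)_{i\le n}$, and let $x$ be an independent test input with the same law as $x_1$. For a constant $B\ge1$, put $\mathcal Y=\{\|y\|\le B\sqrt n\}$ and
$$\mathcal R(f,g)=\mathbb E\big[\mathbf 1_{\mathcal Y}\,(f(x)-g(x))^2\ \big|\ X,\ \text{initialization}\big].$$
SKH assume bounded labels. In that case $\mathcal Y$ always holds for a suitable $B$, and $\mathcal R(f,f^\star)$ is their prediction risk, averaged over the test input and the noise. The indicator lets us cover Gaussian noise as well.

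### 2.2 Deep neural network with ReLU activation

Let $\sigma(z)=\max(z,0)$, $L\ge2$ and $m\ge3$. The network is
$$f_W(x)=\sqrt m\,v^\top\sigma\big(W_L\,\sigma(\cdots\sigma(W_1x))\big),$$
where $W_1\in\mathbb R^{m\times d}$ and $W_2,\dots,W_L\in\mathbb R^{m\times m}$.

***Random initialization.*** All entries are independent of one another and of the data. Hidden weights have law $\mathcal N(0,2/m)$. The entries of $v$ have law $\mathcal N(0,\omega/m)$ and are not trained.

***Regularized update rule.*** As in SKH, gradients are computed by backpropagation with $\sigma'(0)=1$, and
$$W^{(k+1)}=W^{(k)}-\eta_2\mu\,(W^{(k)}-W^{(0)})-\eta_1\sum_{i=1}^n\big(f_k(x_i)-y_i\big)\nabla_Wf_k(x_i),\tag{1}$$
where $f_k=f_{W^{(k)}}$.

## 3 Main theory

For standard Gaussians $\zeta,\bar\zeta$ with correlation $t$, Cho & Saul [2009] give
$$\kappa_0(t):=2\,\mathbb P(\zeta>0,\bar\zeta>0)=1-\frac{\arccos t}{\pi},\qquad \kappa_1(t):=2\,\mathbb E\,\sigma(\zeta)\sigma(\bar\zeta)=t\kappa_0(t)+\frac{\sqrt{1-t^2}}{\pi}.$$
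The function $\kappa_0$ is increasing and $\frac12$-Hölder, with values in $[0,1]$. Since $\kappa_1'=\kappa_0$ and $\kappa_1(1)=1$, the function $\kappa_1$ is 1-Lipschitz and $t\le\kappa_1(t)\le1$.

**Definition 3.1.** *(Normalized NTK.)* With $\Phi_0=\langle x,\bar x\rangle$ and $\Phi_\ell=\kappa_1(\Phi_{\ell-1})$, set
$$K(x,\bar x)=\frac1L\sum_{\ell=1}^L\Phi_{\ell-1}\prod_{r=\ell}^L\kappa_0(\Phi_{r-1}).\tag{2}$$

Thus $K(x,x)=1$. The kernel in equation (8) of SKH is $\mathbf{Ker}=\frac{\omega L}2K$. The two kernels have the same reproducing kernel Hilbert space $\mathcal H_L^{\rm NTK}$, with norms related by
$$\|f\|_K^2=\tfrac{\omega L}{2}\,\|f\|_{\mathbf{Ker}}^2.\tag{3}$$

### 3.1 Assumptions

**(A1)** $\mathbb E[\varepsilon_i^2\mid x_i]\le B^2$, and $\mathbb P(\mathcal Y)\to1$ as $n\to\infty$.

**(A2)** $f^\star\in\mathcal H_L^{\rm NTK}$.

**Remark 3.2.** Assumption (A1) holds if $|y_i|\le B$. It also holds for standard Gaussian noise if $B\ge\|f^\star\|_\infty+2$. By Markov's inequality, every $O_{\mathbb P}$ bound below on $\mathcal R(f_k,f^\star)$ also holds for the untruncated error $\|f_k-f^\star\|_{L_2}^2$.

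### 3.2 Rate for recovering $f^\star$ by kernel ridge regression

Let $g_\nu$ minimize $\sum_i(y_i-g(x_i))^2+\nu\|g\|_K^2$. With $H=(K(x_i,x_j))_{i,j\le n}$ and $K_X=(K(x,x_i))_{i\le n}$, it is given by
$$g_\nu(x)=K_X^\top(H+\nu I)^{-1}y.$$
In particular,
$$|g_\nu(x)|\le Bn/\nu\quad\text{on }\mathcal Y.\tag{4}$$
Put $\mu_n=n^{\frac{d-1}{2d-1}}$.

**Theorem 3.3.** *(Kernel rate.) Under (A1) and (A2), for every $\nu\ge2$,*
$$\mathbb E\,(g_\nu(x)-f^\star(x))^2\le C\,n^{-\frac d{2d-1}}\Big[\frac{\nu}{\mu_n}\|f^\star\|_K^2+B^2\Big(1+\frac{L\mu_n}{\nu}\Big)\Big].$$

### 3.3 Analysis of the $\ell_2$-regularized network

The ridge parameter that corresponds to (1) is
$$\nu=\frac{2\eta_2\mu}{\eta_1m\omega L}.\tag{5}$$

**Theorem 3.4.** *(Optimization.) There is $C_0=C_0(d)$ with the following property. Suppose that $n\ge C_0$, $\omega\le n^{-2}$, $\nu\ge2$, $\eta_2\mu(1+2n/\nu)\le1$, and*
$$\min\{m,\ \eta_2\mu/\eta_1\}\ge C_0B^2L^{18}n^{13}\log^3m.\tag{6}$$
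*Then there is an event $\mathcal G$, determined by $X$ and the initialization, such that $\mathbb P(\mathcal G)\ge1-C/n^2$ and, for all $k\ge0$,*
$$\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathcal R(f_k,g_\nu)\big]\le CB^2\Big(\frac1n+\frac n\nu\,e^{-2\eta_2\mu k}\Big).$$

The parameters prescribed in equation (12) of SKH are
$$\mu\asymp\mu_n,\qquad\eta_1\asymp\frac1m\,n^{-\frac{3d-2}{2d-1}},\qquad\eta_2\asymp\frac1L\,n^{-\frac{3d-2}{2d-1}},\qquad\omega\lesssim\omega_n:=L^{-3/2}n^{-\frac{5d-2}{2d-1}}.\tag{7}$$
Because $\omega\to0$, the hypothesis $f^\star\in\mathcal H_L^{\rm NTK}$ has two asymptotic readings: the norm $\|f^\star\|_{\mathbf{Ker}}$ stays bounded, or the function $f^\star$ stays fixed. We settle both.

**Theorem 3.5.** *(Generalization.) Assume (A1) and (A2). Fix $d$ and $B$, and let $n\to\infty$ with $m/\log^3m\gtrsim L^{19}n^{16}$. The depth may be fixed or may grow subject to $L\le n$.*

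*(a) Under (7), if $\|f^\star\|_{\mathbf{Ker}}=O(1)$, then for any iteration counts $k=k_n\ge0$,*
$$\mathcal R(f_k,f^\star)=O_{\mathbb P}\big(n^{-\frac d{2d-1}}\big).$$

*(b) Take (7) with $\omega\asymp\omega_n$, and divide $\eta_1$ by $\omega L^2$. Then for any $k=k_n\ge(\eta_2\mu)^{-1}\log n$,*
$$\mathcal R(f_k,f^\star)=O_{\mathbb P}\big((\|f^\star\|_K^2+L)\,n^{-\frac d{2d-1}}\big).$$

*(c) Under (7) without this rescaling, if $f^\star$ is fixed, then $\mathcal R(f_k,f^\star)\to\|f^\star\|_{L_2}^2$ in probability for any $k=k_n$.*

**Remark 3.6.** Part (a) is Theorem 3.11 of SKH, with the target measured in the norm of their kernel. By (3), such targets shrink as $n$ grows, so that even the zero predictor meets the bound. Part (c) shows that the printed parameters cannot give the theorem for a fixed nonzero target. Part (b) is the intended fixed-target statement, with the same architecture, initialization and update rule. For uniform inputs and fixed depth, its rate is the minimax rate discussed in Section 3.2 of SKH; see Caponnetto & De Vito [2007] and Bietti & Bach [2021]. We do not use or reprove that lower bound.

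## 4 Conclusion

The rate rests on three facts. Few gates flip near initialization, the penalty makes training contract, and the NTK is Lipschitz at its diagonal. Each has a direct proof at polynomial width. Keeping track of the effective ridge parameter (5) also shows which step size recovers a fixed target.

## A Preliminary notations

In Appendices A and B the inputs are fixed, $W$ denotes the initial weights, and the hypotheses of Theorem 3.4 hold with $C_0$ sufficiently large.

***Forward and backward vectors.*** Put $W_{L+1}=\sqrt{2/\omega}\,v^\top$, whose entries are also $\mathcal N(0,2/m)$. Let $\mathcal F_\ell$ be generated by $W_1,\dots,W_\ell$. Starting from $h_0=x$ and $b_{L+1}=1$, define
$$z_\ell=W_\ell h_{\ell-1},\qquad h_\ell=D_\ell z_\ell,\qquad u_\ell=W_{\ell+1}^\top b_{\ell+1},\qquad b_\ell=D_\ell u_\ell,$$
where $D_\ell=\operatorname{diag}\mathbf 1(z_\ell>0)$ contains the *gates* of layer $\ell$. The feature vector is
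$$\phi(x)=L^{-1/2}\big(b_\ell h_{\ell-1}^\top\big)_{\ell=1}^L.$$
Tuples of matrices are treated as vectors, with the Frobenius norm.

Parametrize other hidden weights $W'$ by $\theta=\alpha(W'-W)$, where $\alpha^2=m\omega L/2$, and write $f_\theta=f_{W'}$. The backpropagation gradient $\phi_\theta(x)=\nabla_\theta f_\theta(x)$ is given by the formula for $\phi(x)$, evaluated at $W'$ with gates $\mathbf 1(z_\ell\ge0)$.

***The network as one matrix.*** Index coordinates by all $d+mL+1$ units. Let $N$ have block $W_\ell$ in position $(\ell,\ell-1)$ for $1\le\ell\le L+1$, and zeros elsewhere. Let $D=\operatorname{diag}(0,D_1,\dots,D_L,0)$. Pad $x$ with zeros, and let $\mathbf e$ be the basis vector of the output unit. The stacked vectors are the unique solutions of
$$z=Nh,\quad h=x+Dz,\qquad\qquad u=N^\top b,\quad b=\mathbf e+Du.\tag{8}$$
Define the finite sum
$$M=N+NDN+NDNDN+\cdots.$$
Its block $(\ell,r)$ is $W_\ell D_{\ell-1}W_{\ell-1}\cdots D_{r+1}W_{r+1}$ for $\ell>r$, and is zero otherwise. We have $(I-ND)^{-1}=I+MD$, $(I+MD)N=M$ and $u=M^\top\mathbf e$.

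***Moments.*** Write $Z=O_*(a)$ if $(\mathbb E\|Z\|^p)^{1/p}\le C_pa$ for every $p\ge1$, with $C_p$ depending only on $p$ and $d$. Such bounds add by Minkowski's inequality. Two of them multiply by Hölder's inequality.

***Standard facts.*** We use the following; see Vershynin [2018] for (F2) and (F3).

- **(F1)** An average of $m$ independent centered $O_*(1)$ variables is $O_*(m^{-1/2})$. This follows from the Marcinkiewicz–Zygmund inequality.
- **(F2)** An average of $m$ independent copies of a fixed sub-exponential variable deviates from its mean by more than $\xi\in(0,1]$ with probability at most $2e^{-cm\xi^2}$.
- **(F3)** The unit sphere of $\mathbb R^j$ has a $\frac14$-net of at most $9^j$ points. For any matrix $A$, we have $\|A\|\le2\max w^\top Aa$, where $w$ and $a$ range over such nets.

## B Useful lemmas

**Lemma B.1.** *Let $0\le r\le\ell\le L$, let $a_r$ be an $\mathcal F_r$-measurable unit vector, and put $a_\ell=D_\ell W_\ell\cdots D_{r+1}W_{r+1}a_r$. Then*
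$$a_\ell=O_*(1),\qquad\|h_\ell\|^2=1+O_*(L/\sqrt m).$$
*Each of the events $\|a_\ell\|>2$ and $\|h_\ell\|\notin[\frac12,2]$ has probability at most $2Le^{-cm/L^2}$.*

*Proof.* For $\ell>r$, condition on $\mathcal F_{\ell-1}$. If $h_{\ell-1}=0$, then $a_\ell=0$. Otherwise, negating a row $w$ of $W_\ell$ almost surely switches its gate, and it preserves $\langle w,a_{\ell-1}\rangle^2$. The gate is therefore a fair coin independent of that square. So $\|a_\ell\|^2$ has the conditional law of $\chi\|a_{\ell-1}\|^2$, where
$$\chi=\frac2m\sum_{j=1}^m\sigma(\zeta_j)^2,\qquad\zeta_j\ \text{i.i.d. }\mathcal N(0,1).$$
It follows that $\|a_\ell\|^2$ is stochastically dominated by a product of $\ell-r$ independent copies of $\chi$. Likewise, $\|h_\ell\|^2$ has exactly the law of a product of $\ell$ copies.

We have $\mathbb E\chi=1$, and expanding the power gives $\mathbb E\chi^p\le1+C_p/m$ for integers $p\ge1$. As $L\le m$, all these products are $O_*(1)$. By (F1) and telescoping, they are $1+O_*(L/\sqrt m)$. By (F2), outside an event of the stated probability every factor is within $1/(2L)$ of $1$, and then the product lies in $[\frac12,2]$. $\square$

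**Lemma B.2.** *For all $x,\bar x\in\mathcal S^{d-1}$,*
$$\langle\phi(x),\phi(\bar x)\rangle=K(x,\bar x)+O_*(L^{3/2}m^{-1/4}).$$
*By (6), the error is $O_*(n^{-3})$.*

*Proof.* Bars denote quantities at $\bar x$.

***Step 1. Forward pass.*** Let $\widehat\Phi_\ell$ be the cosine of the angle between $h_\ell$ and $\bar h_\ell$, taken to be zero if either vanishes. Let $q_\ell=\frac2m\operatorname{tr}(D_\ell\bar D_\ell)$.

Given $\mathcal F_{\ell-1}$ with $h_{\ell-1},\bar h_{\ell-1}\ne0$, the standardized coordinates $(\zeta_j,\bar\zeta_j)$ of $(z_\ell,\bar z_\ell)$ are i.i.d. Gaussian pairs with correlation $\widehat\Phi_{\ell-1}$. With $\chi,\bar\chi$ formed from them as above,
$$\widehat\Phi_\ell\sqrt{\chi\bar\chi}=\frac2m\sum_j\sigma(\zeta_j)\sigma(\bar\zeta_j),\qquad q_\ell=\frac2m\sum_j\mathbf 1(\zeta_j>0,\bar\zeta_j>0).$$
Since $|\widehat\Phi_\ell|\le1$, (F1) gives
$$\widehat\Phi_\ell=\kappa_1(\widehat\Phi_{\ell-1})+O_*(m^{-1/2}),\qquad q_\ell=\kappa_0(\widehat\Phi_{\ell-1})+O_*(m^{-1/2}).$$
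The excluded event does not affect these estimates, because it has probability at most $2L2^{-m}$ and the quantities are bounded.

As $\kappa_1$ is 1-Lipschitz, the errors add, so $\widehat\Phi_\ell=\Phi_\ell+O_*(L/\sqrt m)$. Lemma B.1 and the Hölder continuity of $\kappa_0$ now give
$$\langle h_\ell,\bar h_\ell\rangle=\Phi_\ell+O_*(L/\sqrt m),\qquad q_\ell=\kappa_0(\Phi_{\ell-1})+O_*(L^{1/2}m^{-1/4}).\tag{9}$$

***Step 2. Backward pass.*** For an $\mathcal F_\ell$-measurable unit vector $a_\ell$, Lemma B.1 gives
$$\langle u_\ell,a_\ell\rangle=W_{L+1}a_L=O_*(m^{-1/2}).\tag{10}$$
Summing squares over a basis shows that $u_\ell$ and $b_\ell$ are $O_*(1)$.

Let $\Pi$ be the orthogonal projection onto the span of $h_\ell$ and $\bar h_\ell$. Take an independent copy $G$ of $W_{\ell+1}$, and set $\widetilde W=W_{\ell+1}(I-\Pi)+G\Pi$. Condition on $W_{\ell+1}\Pi$ and on all other layers. This determines all gates at both inputs, and also $b_{\ell+1}$ and $\bar b_{\ell+1}$. Under this conditioning, $\widetilde W$ still has i.i.d. $\mathcal N(0,2/m)$ entries.

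Since $\Pi$ is $\mathcal F_\ell$-measurable and has rank at most two, (10) and the independence of $G$ give
$$u_\ell-\widetilde W^\top b_{\ell+1}=\Pi u_\ell-\Pi G^\top b_{\ell+1}=O_*(m^{-1/2}).$$
The same holds at $\bar x$. Hence $\beta_\ell:=\langle b_\ell,\bar b_\ell\rangle$ satisfies
$$\beta_\ell=b_{\ell+1}^\top\widetilde WD_\ell\bar D_\ell\widetilde W^\top\bar b_{\ell+1}+O_*(m^{-1/2})=q_\ell\beta_{\ell+1}+O_*(m^{-1/2}).$$
The last step is (F1), applied conditionally to the independent columns of $\widetilde W$.

By (9), $\beta_\ell=\kappa_0(\Phi_{\ell-1})\beta_{\ell+1}+O_*(L^{1/2}m^{-1/4})$. Since $\beta_{L+1}=1$ and $0\le\kappa_0\le1$,
$$\beta_\ell=\prod_{r=\ell}^L\kappa_0(\Phi_{r-1})+O_*(L^{3/2}m^{-1/4}).$$
Substitute this and (9) into $\langle\phi(x),\phi(\bar x)\rangle=\frac1L\sum_\ell\langle h_{\ell-1},\bar h_{\ell-1}\rangle\beta_\ell$. $\square$

For a small constant $c_1$ and a large constant $C_1$, chosen in the next proof, set
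$$t=\frac1{(Ln)^2},\qquad s=\Big\lfloor\frac{c_1mt^2}{\log m}\Big\rfloor,\qquad\Lambda=C_1L^2,\qquad\tau=\frac{(s/m)^{3/2}}{160L\Lambda}.$$
Condition (6) gives $Ln\le m^{1/13}$. For large $C_0$ we therefore have
$$s\ge m^{2/3},\qquad\tau^{-2}\le CL^{18}n^{12}\log^3m,\qquad6\Lambda^3\tau\le n^{-2}.\tag{11}$$
Call an input $x$ *regular* for the initialization if the following hold.

1. $\max_\ell\|h_\ell\|\le2$ and $1+\|M\|\le\Lambda$.
2. $\|M_{SS}\|\le\frac12$ and $\|u_S\|\le\sqrt L\,t$ for every set $S$ of at most $s$ hidden units.
3. $\|z_S\|>8\Lambda\tau$ for every set $S$ of exactly $s$ hidden units.

**Lemma B.3.** *Each fixed $x$ is regular with probability at least $1-e^{-\sqrt m}$.*

*Proof.* By Lemma B.1, we may require $\frac12\le\|h_\ell\|\le2$ for all $\ell\le L$.

For fixed unit vectors $w$ and $a_r$ in layers $\ell>r$, the variable $w^\top Ma_r=w^\top W_\ell a_{\ell-1}$ is $\mathcal N(0,2\|a_{\ell-1}\|^2/m)$ given $\mathcal F_{\ell-1}$. Lemma B.1 and (F3) thus give, for sets $S,T$ each contained in one layer,
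$$\mathbb P(\|M_{ST}\|>\xi)\le CL\,9^{|S|+|T|}e^{-cm\xi^2},\qquad0<\xi\le1/L.\tag{12}$$

*Property 1.* Split the layers into at most $CL^3$ groups in total, each of size at most $c'm/L^2$ for a small constant $c'$. Apply (12) with $\xi=1/L$ to every pair of groups. A $j\times j$ block matrix whose blocks have norm at most $\xi$ has norm at most $j\xi$. Hence $\|M\|\le CL^2$, which fixes $C_1$.

*Property 2.* Apply (12) with $\xi=t$ to all pairs of sets of size at most $s$. There are at most $(L+2)^2(m+1)^{2s}$ pairs. For small $c_1$, the factor $(9(m+1))^{2s}$ is at most $e^{cmt^2/2}$, so the union bound applies. Splitting a general $S$ by layers gives $\|M_{SS}\|\le Lt\le\frac12$. Since $u=M^\top\mathbf e$, it also gives $\|u_S\|\le\sqrt L\,t$.

*Property 3.* Successive conditioning gives $z_\ell=\sqrt{2/m}\,\|h_{\ell-1}\|\,\zeta_\ell$, where $\zeta=(\zeta_\ell)_{\ell\le L}$ is standard Gaussian in $\mathbb R^{mL}$. The unit ball of $\mathbb R^s$ has volume at most $(2\pi e/s)^{s/2}$, and the Gaussian density is at most $(2\pi)^{-s/2}$. Therefore
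$$\mathbb P\Big(\min_{|S|=s}\|\zeta_S\|\le\xi\sqrt s\Big)\le\Big(\frac{emL}{s}\Big)^s(\sqrt e\,\xi)^s=e^{-s}\qquad\text{for }\xi=\frac{s}{e^{5/2}mL}.$$
Outside this event, $\|z_S\|\ge\xi\sqrt{s/(2m)}>(s/m)^{3/2}/(20L)=8\Lambda\tau$.

The failure probabilities sum to at most $CL^7e^{-cs}$, which is at most $e^{-\sqrt m}$ by (11). $\square$

The last lemma is deterministic.

**Lemma B.4.** *If $x$ is regular and $\|\theta\|\le\alpha\tau$, then*
$$\|\phi_\theta(x)-\phi(x)\|\le\frac C{n^2},\qquad|f_\theta(x)-f_0(x)-\langle\phi(x),\theta\rangle|\le\frac{C\|\theta\|}{n^2}.$$

*Proof.* The new weights replace $N$ by $N+\Delta$, where $\|\Delta\|_F\le\tau$. List, in order of layers, the hidden units whose new gate differs from their entry in $D$. Let $S$ consist of the first $s$ of them, or all of them if there are fewer. Switch only the gates in $S$, obtaining $D+E$. Let $z',h',u',b'$ solve (8) with $N+\Delta$ and $D+E$.

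For $j\in S$, all flipped units in earlier layers belong to $S$. So $z'_j$ is the true new pre-activation, and $z_jz'_j\le0$.

***Step 1. One identity.*** Subtracting the two versions of (8) gives
$$h'-h=D(z'-z)+Ez',\qquad z'-z=\Delta h'+N(h'-h).$$
Solving for $z'-z$ yields
$$z'-z=(I+MD)\Delta h'+MEz'.$$
The matrix $E$ is diagonal, with entries $\pm1$ on $S$ and zero elsewhere. Properties 1 and 2 therefore give
$$\|(z'-z)_S\|\le\Lambda\|\Delta h'\|+\tfrac12\|z'_S\|,\qquad\|h'-h\|\le\Lambda\big(\|\Delta h'\|+\|z'_S\|\big).\tag{13}$$
Transposing $N$ transposes $M$. So (13) also holds with $(z,h,\Delta)$ replaced by $(u,b,\Delta^\top)$.

***Step 2. Fewer than $s$ gates flip.*** The opposite signs on $S$ and (13) imply
$$\max(\|z_S\|,\|z'_S\|)\le\|(z'-z)_S\|\le2\Lambda\|\Delta h'\|,\qquad\|h'-h\|\le3\Lambda^2\|\Delta h'\|.$$
Each block of $h$ has norm at most $2$, so $\|\Delta h\|\le2\tau$. Hence $\|\Delta h'\|\le2\tau+3\Lambda^2\tau\|\Delta h'\|$, and (11) gives $\|\Delta h'\|\le4\tau$. Consequently,
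$$\|z_S\|\le8\Lambda\tau,\qquad\|h'-h\|\le12\Lambda^2\tau\le2.$$
Property 3 forces $|S|<s$. Thus $S$ contains every flipped unit, and the primed vectors are those of the true perturbed network.

***Step 3. The gradient.*** The transposed form of (13) gives $\|u'_S\|\le2\|u_S\|+2\Lambda\|\Delta^\top b'\|$. Since $\|b\|\le\Lambda$, it then gives
$$\|b'-b\|\le2\Lambda\|u_S\|+3\Lambda^2\tau\big(\Lambda+\|b'-b\|\big).$$
Hence $\|b'-b\|\le4\Lambda\sqrt L\,t+6\Lambda^3\tau$. By (11) and $\Lambda t=C_1/n^2$,
$$\|\phi_\theta(x)-\phi(x)\|\le L^{-1/2}\Big(\|b'-b\|\max_\ell\|h'_\ell\|+\|b\|\,\|h'-h\|\Big)\le\frac C{n^2}.$$

Finally, $\lambda\mapsto f_{\lambda\theta}(x)$ is continuous on $[0,1]$. All pre-activations are piecewise polynomial in $\lambda$, so the gates are constant on the open intervals of some finite partition. On these intervals the derivative is $\langle\phi_{\lambda\theta}(x),\theta\rangle$. Integrating proves the second bound. $\square$

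## C Proof of Theorem 3.3

***Step 1. Leave one out.*** Put $x_{n+1}=x$. Let $\bar H$ be the kernel matrix of all $n+1$ inputs, and set
$$A=\bar H(\bar H+\nu I)^{-1},\qquad\mathbf f=(f^\star(x_i))_{i\le n+1}.$$
The matrix $A$ maps labels to ridge fitted values. It satisfies $0\preceq A\preceq I$ and $A\preceq\bar H/\nu$, so $A_{ii}\le\frac12$.

Adding the observation $(x,g_\nu(x))$ does not change the ridge minimizer. Therefore $g_\nu(x)=\sum_{j\le n}A_{n+1,j}y_j+A_{n+1,n+1}g_\nu(x)$, which rearranges to
$$(1-A_{n+1,n+1})\big(g_\nu(x)-f^\star(x)\big)=(A\mathbf f-\mathbf f)_{n+1}+\sum_{j\le n}A_{n+1,j}\varepsilon_j.$$
Square, average over the noise, and use the exchangeability of the inputs:
$$\mathbb E(g_\nu(x)-f^\star(x))^2\le\frac4{n+1}\,\mathbb E\big[\|A\mathbf f-\mathbf f\|^2+B^2\operatorname{tr}A^2\big].\tag{14}$$
For the noiseless labels $\mathbf f$, the ridge objective at $f^\star$ equals $\nu\|f^\star\|_K^2$. The minimizer does at least as well, so $\|A\mathbf f-\mathbf f\|^2\le\nu\|f^\star\|_K^2$.

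***Step 2. Cover the sphere.*** Suppose $x$ and $\bar x$ make an angle of at most $\varrho\le1$. Then $\Phi_\ell\ge\cos\varrho$ for all $\ell$, so every factor in the summands of (2) lies in $[1-\varrho,1]$. Thus
$$\|K(x,\cdot)-K(\bar x,\cdot)\|_K^2=2-2K(x,\bar x)\le2(L+1)\varrho\le4L\varrho.$$
Choose a $\varrho$-net of $\mathcal S^{d-1}$ with at most $C\varrho^{1-d}$ points, and let $V$ be the span of their kernel functions. Decompose each $K(x_i,\cdot)$ along $V$ and $V^\perp$. This writes $\bar H=H_1+H_2$ as a sum of Gram matrices with
$$\operatorname{rank}H_1\le C\varrho^{1-d},\qquad\operatorname{tr}H_2\le4L\varrho(n+1).$$
Use $A\preceq I$ on the range of $H_1$, and $A\preceq\bar H/\nu$ on its kernel. This gives
$$\operatorname{tr}A^2\le\operatorname{tr}A\le C\varrho^{1-d}+4L\varrho(n+1)/\nu.$$
Take $\varrho=n^{-1/(2d-1)}$ and substitute into (14). $\square$

## D Proof of Theorem 3.4

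Let $\Psi$ and $\Psi_\theta$ have rows $\phi(x_i)^\top$ and $\phi_\theta(x_i)^\top$, respectively. Let $\mathcal G$ be the event that all training inputs are regular, $\|\Psi\|_F^2\le2n$, and $\|f_0(X)\|^2\le n$.

Lemma B.1 gives $f_0(x)=\sqrt m\,v^\top h_L=O_*(\sqrt\omega)=O_*(1/n)$. Together with Lemmas B.2 and B.3 and Markov's inequality, this yields $\mathbb P(\mathcal G)\ge1-C/n^2$. All pathwise bounds below are on $\mathcal G\cap\mathcal Y$.

***Step 1. Contraction.*** Put $\gamma=\eta_1\alpha^2$, so that $\gamma\nu=\eta_2\mu$. The update (1) becomes
$$\theta_{k+1}=(1-\gamma\nu)\theta_k-\gamma\Psi_{\theta_k}^\top(f_k(X)-y),\qquad\theta_0=0.$$
Let $\tilde y=y-f_0(X)$, and let $\theta_*$ minimize $\|\Psi\theta-\tilde y\|^2+\nu\|\theta\|^2$. Comparison with $\theta=0$ gives
$$\|\theta_*\|\le\|\tilde y\|/\sqrt\nu\le R:=2B\sqrt{n/\nu}.$$
Since $\nu\alpha^2=\eta_2\mu/\eta_1$, (6) and (11) imply $3R\le\alpha\tau$. The normal equations for $\theta_*$ give
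$$\theta_{k+1}-\theta_*=\big((1-\gamma\nu)I-\gamma\Psi^\top\Psi\big)(\theta_k-\theta_*)-\gamma\xi_k,$$
where
$$\xi_k=\Psi_{\theta_k}^\top\big(f_k(X)-f_0(X)-\Psi\theta_k\big)+(\Psi_{\theta_k}-\Psi)^\top(\Psi\theta_k-\tilde y).$$
The matrix in this recursion has norm at most $1-\gamma\nu$, because $\gamma(\nu+2n)\le1$. Whenever $\|\theta_k\|\le3R$, Lemma B.4 gives
$$\|\xi_k\|\le Cn^{-2}R\,(n+\sqrt{n\nu})\le C\nu R/n.$$
Induction now shows that, for all $k$,
$$\|\theta_k-\theta_*\|\le R\big((1-\gamma\nu)^k+C/n\big)\le2R.\tag{15}$$
The induction closes because (15) implies $\|\theta_k\|\le3R$.

***Step 2. Regular test inputs.*** Put $\widehat H=\Psi\Psi^\top$ and $\widehat K_X=\Psi\phi(x)$. Then $\theta_*=\Psi^\top(\widehat H+\nu I)^{-1}\tilde y$, and the resolvent identity gives
$$\langle\phi(x),\theta_*\rangle-g_\nu(x)=\big[(\widehat K_X-K_X)^\top+K_X^\top(H+\nu I)^{-1}(H-\widehat H)\big](\widehat H+\nu I)^{-1}y-\widehat K_X^\top(\widehat H+\nu I)^{-1}f_0(X).$$
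Both inverses, and also $\Psi^\top(\widehat H+\nu I)^{-1}$, have norm at most $1$. For regular $x$, Lemma B.4 and (15) therefore give
$$\begin{aligned}|f_k(x)-g_\nu(x)|\le{}&CR\,(1+\|\phi(x)\|)\big(e^{-\eta_2\mu k}+1/n\big)\\&+B\sqrt n\,\big(\|\widehat K_X-K_X\|+\sqrt n\,\|\widehat H-H\|_F\big)\\&+|f_0(x)|+\|\phi(x)\|\,\|f_0(X)\|.\end{aligned}$$
The right side does not involve the labels. The inputs are independent of the initialization, and our moment bounds are uniform in the inputs, so those bounds apply to it.

By Lemma B.2, $\phi(x)=O_*(1)$ and the second line is $O_*(B/n)$. The third line is $O_*(n^{-1/2})$. The mean square of the right side is therefore at most
$$CB^2\Big(\frac1n+\frac n\nu e^{-2\eta_2\mu k}\Big).$$

***Step 3. Other test inputs.*** The weights move by at most $\tau\le1$. Hence, for every $x$ and $k$,
$$|f_k(x)|\le Z:=\sqrt m\prod_{\ell=1}^{L+1}(1+\|W_\ell\|_F),$$
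where the $W_\ell$ are the initial weights. By independence, $(\mathbb EZ^4)^{1/2}\le(Cm)^{L+2}$. By (4), Lemma B.3 and Cauchy–Schwarz, inputs that are not regular contribute at most
$$2\big((Cm)^{L+2}+B^2n^2\big)e^{-\sqrt m/2}\le CB^2/n,$$
where we used $Ln\le m^{1/13}$. Adding this to Step 2 completes the proof. $\square$

## E Proof of Theorem 3.5

In all three parts, $\eta_2\mu\asymp1/(Ln)$ and $\omega\lesssim n^{-5/2}$. Under (7),
$$\nu\asymp\frac{\mu_n}{\omega L^2}\gtrsim\frac{n^3}{\sqrt L}\ge n^{5/2},\qquad\frac{\eta_2\mu}{\eta_1}\asymp\frac{m\mu_n}L.$$
With the rescaled step size of part (b),
$$\nu\asymp\mu_n,\qquad\frac{\eta_2\mu}{\eta_1}\asymp m\mu_n\omega_nL\ge mL^{-1/2}n^{-7/3}.$$
In both cases $\nu\to\infty$, so $\eta_2\mu(1+2n/\nu)\to0$. The width assumption implies (6) for large $n$. Thus Theorem 3.4 applies.

Its bound is $O(1/n)$ in both cases. Under (7), this is because $n/\nu\lesssim n^{-3/2}$. In part (b), it is because $e^{-2\eta_2\mu k}\le n^{-2}$. Markov's inequality gives $\mathcal R(f_k,g_\nu)=O_{\mathbb P}(1/n)$, and so
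$$\mathcal R(f_k,f^\star)\le2\mathcal R(g_\nu,f^\star)+O_{\mathbb P}(1/n).$$

(a) By (3), $\frac\nu{\mu_n}\|f^\star\|_K^2\asymp\|f^\star\|_{\mathbf{Ker}}^2/L=O(1)$. Also $L\mu_n/\nu\to0$. Theorem 3.3 and Markov's inequality give the claim.

(b) Apply Theorem 3.3 with $\nu\asymp\mu_n$, followed by Markov's inequality.

(c) By (4), $\mathcal R(g_\nu,0)\le(Bn/\nu)^2\to0$, so $\mathcal R(f_k,0)\to0$ in probability. Moreover, $\mathcal R(0,f^\star)=\mathbb P(\mathcal Y\mid X)\,\|f^\star\|_{L_2}^2$ tends to $\|f^\star\|_{L_2}^2$ in probability. The triangle inequality for $\sqrt{\mathcal R}$ gives the claim. $\square$
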